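# Efficient Unbalanced Transportation in Monge Arrays of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the transportation problem whose costs form a $d$-dimensional Monge array, when the amount passing through each index is not fixed but lies between given bounds and may carry a convex penalty. Let $n$ be the sum of the side lengths of the array. We assume that all data are integers of absolute value at most $C$, and that entries and penalties can be looked up on demand. We give a deterministic algorithm that finds an exact optimum with $n(d\log nC)^{O(1)}$ lookups and in $n^{1+o(1)}(d\log C)^{O(1)}$ time. To our knowledge, no bound subquadratic in $n$ has been published for general Monge costs, even for $d=3$.

The main step is an algorithm with the same bounds for finding the smallest entry of the array, that is, for minimizing an integer submodular function on a product of $d$ chains. The earlier exact algorithms known to us are either exponential in $d$ or at least quadratic in $n$. Our bounds also hold when the cost is a sum of Monge arrays of dimension at most $d$, over any number of axes, with $n$ the sum of all their side lengths.

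## 1 Introduction

A $d$-dimensional array has an entry $a[x]$ for every *cell* $x=(x_1,\dots,x_d)$, where $0\le x_k\le m_k$. Its *size* is the total number of indices, $n=\sum_k(m_k+1)$. The number of entries can be as large as $(n/d)^d$. Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. The array is *Monge* if, for all cells $x$ and $y$,

$$a[x\wedge y]+a[x\vee y]\ \le\ a[x]+a[y].$$

For $d=2$ this is the quadrangle inequality.

A *transportation* assigns an amount $\gamma(x)\ge0$ to every cell. The *load* of index $i$ on axis $k$ is $\mu_{k,i}=\sum_{x:x_k=i}\gamma(x)$. In the *unbalanced transportation problem* we are given bounds $0\le s^-_{k,i}\le s^+_{k,i}$ and convex penalties $\psi_{k,i}$, and we must

$$\text{minimize}\quad \sum_x a[x]\gamma(x)+\sum_{k,i}\psi_{k,i}(\mu_{k,i})\qquad\text{subject to}\quad s^-_{k,i}\le\mu_{k,i}\le s^+_{k,i}.$$

A demand is an index with $s^-=s^+$, and a supply is an index with $s^-=0$. The total amount can be prescribed through an extra axis with a single index. Each penalty is linear between consecutive integers. Throughout, the entries, the bounds, and the penalty values at feasible integer loads are integers of absolute value at most $C$, where $C\ge2$. Looking up one entry or one penalty value is a *probe*.

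When every load is fixed, the northwest corner rule is optimal. This was shown by Hoffman [Hof63] for $d=2$, and by Bein, Brucker, Park and Pathak [BBPP95] for all $d$. The rule does not say which supplies to leave unused. Aggarwal, Bar-Noy, Khuller, Kravets and Schieber [ABK+95] handled surplus supply for points on a line or a circle and for two-dimensional Monge arrays with bitonic rows. They left general Monge arrays open.

Later work has concentrated on points on a line. There are fast exact algorithms for two point sets [Gou23, ACC+26], and iterative methods for several [SVP22]. For general Monge arrays the problem is a convex program in the loads. Cutting plane methods such as [LSW15] solve it with about $n^2$ probes.

Even the shipment of a single unit is not trivial, since it amounts to finding the smallest entry. Aggarwal and Park [AP88] do this in $O(dm\log^{d-2}m)$ time for an $m\times\cdots\times m$ array. Submodular function minimization [IFF01, LSW15] avoids the exponential dependence on $d$, but again takes about $n^2$ probes or more. Additive approximations are studied in [Bac19, ALS20].

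We now describe our results and some of their uses.

First, we find the smallest entry of an integer Monge array with $n(d\log nC)^{O(1)}$ probes (Theorem 8). At least $n/d$ probes are necessary, as is seen from arrays that depend only on their longest axis. As a consequence, a 1-Lipschitz submodular function on $[0,1]^d$ can be minimized to within $\varepsilon$ with $\varepsilon^{-1}(d\log\varepsilon^{-1})^{O(1)}$ evaluations (Corollary 9). The power of $1/\varepsilon$ is the one already needed in dimension one.

Second, we solve the unbalanced transportation problem with integer data exactly, within the same bound (Theorem 16). The case $d=2$ answers the question of [ABK+95] in the weakly polynomial sense, but our interest is in higher dimensions. For example, the ski rental problem of [ABK+95] can be enlarged so that every skier needs skis, boots and poles, each from a surplus stock. Sort each list by the height it suits, and let the cost of an outfit be the spread of the four heights. This gives a Monge array.

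Theorem 16 also allows the cost to be a sum of Monge arrays, each involving at most $d$ out of any number of axes. Two special cases with $d=2$ deserve mention.

- *Partial barycenters* [KP15] of $D$ measures on a line, each with $m$ atoms, have a sum of squared pairwise distances as their cost. For integer data they are found in time almost linear in $D^2m$.
- *Labeling problems* with $m$ ordered labels and $E$ pairwise integer Monge terms are solved in time almost linear in $Em$. The standard reductions to minimum cut [Ish03, SF06] use $\Theta(Em^2)$ arcs in general.

Our algorithms call a minimum cost flow subroutine on networks whose numbers have $b=O(\log nC)$ bits. With $M$ arcs, an integral optimal flow and integral optimal node prices can be found deterministically in $M^{1+o(1)}b^{O(1)}$ time [BCK+23]. (Infinite capacities are replaced by large ones. The prices are distances in the residual network, and take one more flow computation.) A recent preprint gives $M(b+\log M)^{O(1)}$ expected time [NL26, Theorem 2.1].

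We define the *work* of an algorithm as the number of its probes and other steps, plus the total number of arcs passed to the flow subroutine. Work $n(d\log nC)^{O(1)}$ therefore means deterministic time $n^{1+o(1)}(d\log C)^{O(1)}$. With [NL26] it means expected time $n(d\log nC)^{O(1)}$.

Several ingredients come from earlier work.

- The weight update in Section 2 is Littlestone's Winnow [Lit88]. Graur, Jiang and Sidford [GJS23] combined such updates with truncation to minimize submodular functions that have a minimizer with few elements. Our minimizers need not be small. We show that their *boundaries* consist of few intervals, and we put the weights on these intervals.
- Shrinking a lattice by adding implications is a device of [IFF01]. The divide and conquer of Lemma 6 follows [Top78, AP88].
- Devanur et al. [DDS+13] approximate a submodular function by a cut function, losing a factor quadratic in the number of elements. Axiotis et al. [AKM+21] iterate this approximation to minimize sums of functions of few elements. Section 4 uses the same kind of iteration. Here the loss is quadratic in $d$ rather than in $n$, and the network is sparse.

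The exponents hidden in our bounds are large, and we have not tried to reduce them. We leave two questions open: (i) whether the same dependence on $n$ is possible in strongly polynomial time for all $d$, and (ii) whether the general flow subroutine can be avoided.

## 2 Approximate minimum over a staircase lattice

In this section we find an entry whose distance from the minimum is a small fraction of the range of the entries. We do so not only for the whole array, but for the subsets of it that arise in Section 3. Let $\lambda=\lceil\log_2(n+1)\rceil$.

### 2.1 Preliminaries and notations

A *staircase lattice* is a set of cells

$$L=\{x:\ x_l\ge J_{kl}(x_k)\ \text{ for all } 1\le k,l\le d\},$$

where each $J_{kl}:\{0,\dots,m_k\}\to\{0,\dots,m_l+1\}$ is non-decreasing. The case $k=l$ is included. Such a set is closed under $\wedge$ and $\vee$, and taking all $J_{kl}\equiv0$ gives the whole array. In Sections 2 and 3 only the entries in $L$ are probed, and the Monge inequality is needed only on $L$.

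A *box* $[y,z]=\{x:y\le x\le z\}$ is a subarray and has its own size. By restricting and truncating the maps $J_{kl}$, we describe $L\cap[y,z]$ as a staircase lattice of this subarray. This takes $O(d)$ steps per index of the box.

The *implication graph* of $L$ has a node $(k,i)$ for each statement "$x_k\ge i$", where $0\le i\le m_k+1$. All the nodes $(k,0)$ are merged into one node $\top$, and all the nodes $(k,m_k+1)$ into one node $\bot$. The arcs form $d(d+1)$ sequences, which we call *ladders*:

1. for each $k$, the arcs $(k,i)\to(k,i-1)$, for $1\le i\le m_k+1$;
2. for each $k$ and $l$, the arcs $(k,i)\to(l,J_{kl}(i))$, for $0\le i\le m_k$.

There are $(d+1)n$ arcs, and every node lies on a path from $\bot$ to $\top$. Let $S(x)$ be the set of nodes whose statements are true for $x$. A set of nodes is *closed* if no arc leaves it. Apart from the empty set and the set of all nodes, the closed sets are exactly the sets $S(x)$ with $x\in L$.

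**Lemma 1** *After $O(d^2n)$ steps of preprocessing, we can tell in constant time whether $L$ has a cell with $x_k\ge i$ and $x_l\le j$, for any $k,l,i,j$.*

**Proof:** Fix $k$. The set of nodes reachable from $(k,i)$ is closed and grows with $i$. One graph search, resumed for each $i$, therefore finds all these sets. If the set contains $\bot$, then no cell of $L$ has $x_k\ge i$. Otherwise the set is $S(x)$ for the least such cell $x$, and we store the coordinates of $x$. ■

Suppose that $L\neq\emptyset$. List the strongly connected components as $Z_0,\dots,Z_{\nu+1}$, so that no arc goes from a component to a later one. Then $\top\in Z_0$ and $\bot\in Z_{\nu+1}$. For $t\le\nu$ we have $Z_0\cup\dots\cup Z_t=S(z^t)$ for some $z^t\in L$. We call $z^0,\dots,z^\nu$ the *chain* of the list. Choose a node $p_t\in Z_t$ for $1\le t\le\nu$, and put

$$v(x)=a[z^0]+\sum_{t:\,p_t\in S(x)}\big(a[z^t]-a[z^{t-1}]\big).$$

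This function is *separable*, that is, a sum of functions of single coordinates. The next lemma is Edmonds' greedy inequality [Edm70].

**Lemma 2** *We have $v(x)\le a[x]$ for all $x\in L$, with equality on the chain.*

**Proof:** Equality on the chain is immediate. For $x\in L$, the set $S(x)$ contains either all of $Z_t$ or none of it. If it contains none, then $x\wedge z^t=x\wedge z^{t-1}$. If it contains all, the Monge inequality for the cells $x\wedge z^t$ and $z^{t-1}$ gives

$$a[x\wedge z^t]-a[x\wedge z^{t-1}]\ \ge\ a[z^t]-a[z^{t-1}].$$

Sum over $t$, and use $z^0\le x\le z^\nu$. ■

Every ladder has the form $(k,i)\to(l,J(i))$ with $J$ non-decreasing. Its $i$th arc enters $S(x)$ exactly when $x_k<i$ and $J(i)\le x_l$. Hence *the arcs of a ladder that enter $S(x)$ are consecutive*.

A *block* is a dyadic interval of a ladder: a run of $2^j$ arcs that is preceded in the ladder by a multiple of $2^j$ arcs. There are at most $2(d+1)n$ blocks, and any run of consecutive arcs is a disjoint union of at most $2\lambda$ blocks. So, for $x\in L$, the arcs entering $S(x)$ are a disjoint union of at most

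$$\sigma=2d(d+1)\lambda$$

blocks.

A block is *live* if there is an $x\in L$ such that all its arcs enter $S(x)$. For a block running from $i_1$ to $i_2$, this means $x_k<i_1$ and $x_l\ge J(i_2)$, so Lemma 1 identifies the live blocks.

A path from $\bot$ to $\top$ enters each set $S(x)$, $x\in L$, exactly once, because it can never leave it. Thus such a path contains at most one arc of any live block. For the same reason, no arc of a live block lies on a cycle.

### 2.2 The algorithm

The input is a nonempty staircase lattice $L$, a positive integer $\Delta\le4C$ such that any two entries in $L$ differ by at most $\Delta$, and a positive integer $1/\varepsilon$. Fix a cell $x^0\in L$, and define the *profit* $P(x)=a[x^0]+\Delta-a[x]$. Then $0\le P\le2\Delta$ on $L$.

**Approximate-minimum algorithm:** Give each of the $B$ live blocks $I$ the weight $\omega_I=1$. Perform $16\sigma\lceil\log_2B\rceil/\varepsilon^2+1$ rounds of the following steps, and return the best cell probed.

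**Step 1:** Let the *length* of an arc be the total weight of the live blocks containing it. Arcs on cycles have length zero. So one pass over the strongly connected components computes, for every node $p$, the length $\pi(p)$ of a longest path from $p$ to $\top$. Take a longest path from $\bot$ to $\top$, and let $\chi_I\in\{0,1\}$ be the number of its arcs in $I$.

**Step 2:** List the components by non-decreasing $\pi$, breaking ties so that no arc goes to a later component. Probe the chain $z^0,\dots,z^\nu$ of this list. Let $\bar P$ be the largest profit on the chain.

**Step 3:** Find a nonnegative integral flow $f$ on the implication graph, without capacities, whose net inflow is $P(z^0)$ at $\top$, $P(z^t)-P(z^{t-1})$ at $p_t$, $-P(z^\nu)$ at $\bot$, and zero elsewhere.

**Step 4:** For each live block $I$, let $f(I)$ be the total flow on its arcs, and set

$$g_I=\frac{\min\{f(I),2\Delta\}-\bar P\chi_I}{2\Delta},\qquad \omega_I\leftarrow\omega_I\Big(1+\frac{\varepsilon}{8}\,g_I\Big).$$

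### 2.3 Correctness

Let $x^*$ be a cell of maximum profit in $L$. Let $\mathcal I^*$ be a partition of the arcs entering $S(x^*)$ into at most $\sigma$ blocks. All these blocks are live.

**Lemma 3** *In every round the flow of Step 3 exists. Moreover, with the weights as they were at the start of the round,*

$$\sum_I\omega_Ig_I\le0\qquad\text{and}\qquad\sum_{I\in\mathcal I^*}g_I\ge\frac{P(x^*)-\bar P}{2\Delta}.$$

**Proof:** The prescribed inflows sum to zero. By Gale's theorem [Gal57], an uncapacitated flow with these inflows exists if their sum over every closed set is nonnegative. Over $S(x)$ the sum is $a[x^0]+\Delta-v(x)$. By Lemma 2 this is at least $P(x)\ge0$. So $f$ exists. Since no arc leaves $S(x)$, the flow entering $S(x)$ is at least $P(x)$, with equality when $x$ is on the chain.

For $0\le\theta<\pi(\bot)$, the set $\{p:\pi(p)\le\theta\}$ is one of the sets $S(z^t)$. The flow entering it is therefore at most $\bar P$. An arc $p\to q$ enters this set when $\pi(q)\le\theta<\pi(p)$, and this interval is at least as long as the arc. Integrating over $\theta$ gives

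$$\sum_I\omega_If(I)=\sum_{\text{arcs }e}f(e)\,\mathrm{length}(e)\ \le\ \bar P\,\pi(\bot)=\bar P\sum_I\omega_I\chi_I.$$

This implies the first inequality.

For the second, we have $\sum_{\mathcal I^*}f(I)\ge P(x^*)$ and $P(x^*)\le2\Delta$. Hence $\sum_{\mathcal I^*}\min\{f(I),2\Delta\}\ge P(x^*)$. Also $\sum_{\mathcal I^*}\chi_I=1$, because the longest path enters $S(x^*)$ exactly once. ■

**Theorem 4** *On an input as specified in Section 2.2, the algorithm returns a cell $x\in L$ with $a[x]\le\min_La+2\varepsilon\Delta$. Its work is $n(d\varepsilon^{-1}\log nC)^{O(1)}$.*

**Proof:** We have $-\chi_I\le g_I\le1$, so the weights stay positive. By Lemma 3 their sum never increases, so each weight is at most $B$.

Suppose that $P(x^*)-\bar P>2\varepsilon\Delta$ in every round. Then $G=\sum_{\mathcal I^*}g_I$ exceeds $\varepsilon$. The negative terms of this sum total at least $-1$, and so $\sum_{\mathcal I^*}g_I^2\le\sum_{\mathcal I^*}|g_I|\le G+2$. Recall that $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. With $\eta=\varepsilon/8$, each round increases $\sum_{\mathcal I^*}\ln\omega_I$ by at least

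$$\eta G-\eta^2(G+2)\ \ge\ \eta\Big(\frac{7\varepsilon}{8}-\frac{\varepsilon}{4}\Big)\ \ge\ \frac{\varepsilon^2}{16}.$$

This sum starts at zero and cannot exceed $\sigma\ln B$, which contradicts the number of rounds.

A round makes at most $n$ probes, one flow computation on $(d+1)n$ arcs, and $O(dn\lambda)$ arithmetic operations. After $t$ rounds the weights have the common denominator $(16\Delta/\varepsilon)^t$. Exact arithmetic on them thus fits within the stated bound. ■

## 3 The smallest entry of a Monge array

We now use Theorem 4 to cut $L$ down to a smaller staircase lattice that keeps every minimum and has half the range. This needs only $1/\varepsilon=O(d^2\log n)$. Repeating it gives the exact minimum.

### 3.1 Two-dimensional projections

For axes $k$ and $l$, possibly equal, define

$$\varphi_{kl}(i,j)=\min\{a[x]:\ x\in L,\ x_k\ge i,\ x_l\le j\},$$

with value $\infty$ if there is no such cell. This function is non-decreasing in $i$ and non-increasing in $j$. Clearly $\varphi_{kl}(x_k,x_l)\le a[x]$ for $x\in L$. The following lemma is a converse.

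**Lemma 5** *If $a\ge\alpha$ on $L$, then every $x\in L$ satisfies $a[x]-\alpha\le\sum_{k,l}\big(\varphi_{kl}(x_k,x_l)-\alpha\big)$.*

**Proof:** We may assume that $\alpha=0$. The Monge inequality then shows that $a[y\wedge z]$ and $a[y\vee z]$ are each at most $a[y]+a[z]$, for $y,z\in L$.

Let $y^{kl}$ attain $\varphi_{kl}(x_k,x_l)$. The cell $\bigwedge_ly^{kl}$ is at most $x$ in every coordinate, and equals $x$ in coordinate $k$. Hence $x=\bigvee_k\bigwedge_ly^{kl}$, and $a[x]\le\sum_{k,l}a[y^{kl}]$. ■

### 3.2 Tracing a staircase

A single value of $\varphi_{kl}$ may cost as much as a minimization over all of $L$. However, a monotone sequence of values costs little more. Call a procedure a *$\delta$-minimizer* if, given a box $Q$ that meets $L$, it returns a cell of $L\cap Q$ whose entry is within $\delta$ of the minimum there.

**Lemma 6** *Let $i_1<\dots<i_q$ and $j_1\le\dots\le j_q$. Using a $\delta$-minimizer on boxes of total size $O(d\lambda n)$, and $O(d^2\lambda n)$ further steps, we can compute for every $t$ an estimate between $\varphi_{kl}(i_t,j_t)$ and $\varphi_{kl}(i_t,j_t)+\lambda\delta$.*

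**Proof:** Let $L_t=\{x\in L:x_k\ge i_t,\ x_l\le j_t\}$. By Lemma 1 we can discard the empty sets $L_t$, reporting $\infty$ for them. Note that if $s<t$, $x\in L_s$ and $y\in L_t$, then $x\wedge y\in L_s$ and $x\vee y\in L_t$.

We recurse on a range of queries together with a box $Q=[z,z']$, initially the whole array. Let $t$ be the middle query of the range. Apply the minimizer to $L_t\cap Q$, which is the intersection of $L$ with a box, and report $a[y]$ for the cell $y$ returned. Then treat the earlier queries in $[z,y]$ and the later ones in $[y,z']$.

If $s<t$ and $x\in L_s\cap Q$, then $x\wedge y\in L_s\cap[z,y]$ and $x\vee y\in L_t\cap Q$. Therefore

$$a[x\wedge y]\ \le\ a[x]+a[y]-a[x\vee y]\ \le\ a[x]+\delta.$$

So shrinking the box keeps query $s$ feasible and raises its minimum by at most $\delta$. The case $s>t$ is symmetric. The recursion has at most $\lambda$ levels, which gives the error bound.

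On one level, the top corner of each box is at most the bottom corner of the next. The boxes of a level thus have total size at most $n+dq\le(d+1)n$. ■

**Lemma 7** *Given $k$, $l$ and a threshold $\theta$, at most $\lambda$ applications of Lemma 6 produce a non-decreasing map $J:\{0,\dots,m_k\}\to\{0,\dots,m_l+1\}$ such that, for all $i$ and all $0\le j\le m_l$,*

$$\varphi_{kl}(i,j)\le\theta\ \text{ if } j\ge J(i),\qquad \varphi_{kl}(i,j)>\theta-\lambda\delta\ \text{ if } j<J(i).$$

**Proof:** We run a binary search for all rows $i$ at once. Each row holds an interval $[j^-,j^+]$, initially $[0,m_l+1]$. The first inequality is known for $j\ge j^+$, and the second for $j<j^-$. Rows holding the same interval form a consecutive group, and the intervals of successive groups are disjoint and increasing.

In each group with $j^-<j^+$, every row queries $j=\lfloor(j^-+j^+)/2\rfloor$. All these queries together form a monotone sequence, so Lemma 6 answers them. Let $i^*$ be the first row of the group, if any, whose estimate exceeds $\theta$.

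The rows before $i^*$ (all rows, if there is no $i^*$) have $\varphi_{kl}(i,j)\le\theta$, and receive the interval $[j^-,j]$. The other rows have $\varphi_{kl}(i,j)\ge\varphi_{kl}(i^*,j)>\theta-\lambda\delta$, and receive $[j+1,j^+]$. Since $\varphi_{kl}$ is non-increasing in $j$, the invariants are preserved. After $\lambda$ rounds each interval is a single point, which we take as $J(i)$. ■

### 3.3 The algorithm

**Minimum-entry algorithm:** Let $\Delta$ be the least power of two that is at least $2C$. Repeat the following steps while $\Delta\ge1$, and then return the least cell of $L$.

**Step 1:** Put $\delta=\Delta/(2d^2(\lambda+1))$. Use the algorithm of Section 2, with $\varepsilon=1/(4d^2(\lambda+1))$, as a $\delta$-minimizer.

**Step 2:** Apply it to all of $L$ to get a cell $y$. Put $\theta=a[y]+\lambda\delta$.

**Step 3:** For every $k$ and $l$, compute the map $J'_{kl}$ of Lemma 7 for the threshold $\theta$.

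**Step 4:** Replace every $J_{kl}$ by $\max\{J_{kl},J'_{kl}\}$, and halve $\Delta$.

**Theorem 8** *Let $L$ be a nonempty staircase lattice in a $d$-dimensional array of size $n$, for instance the whole array. Suppose that the entries in $L$ are integers of absolute value at most $C$ and satisfy the Monge inequality. Then a smallest entry in $L$ can be found deterministically with $n(d\log nC)^{O(1)}$ work.*

**Proof:** Let $a^*$ be the minimum. We claim that $L$ always contains every cell attaining it, and that $a\le a^*+\Delta$ on $L$. This is true initially.

If the claim holds at the start of an iteration, then Theorem 4 applies to every nonempty intersection of $L$ with a box. So Step 1 does provide a $\delta$-minimizer, and

$$a^*+\lambda\delta\ \le\ \theta\ \le\ a^*+(\lambda+1)\delta.$$

If $x$ attains the minimum, then $\varphi_{kl}(x_k,x_l)=a^*\le\theta-\lambda\delta$. By Lemma 7, $x_l\ge J'_{kl}(x_k)$ for all $k$ and $l$, so $x$ survives Step 4. If $x$ is any surviving cell, then $\varphi_{kl}(x_k,x_l)\le\theta$ for all $k$ and $l$. By Lemma 5,

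$$a[x]-a^*\ \le\ d^2(\lambda+1)\delta\ =\ \Delta/2.$$

This proves the claim. At the end $\Delta<1$, so every remaining cell is optimal.

There are $O(\log C)$ iterations. Each calls the minimizer on boxes of total size $O(d^3\lambda^2n)$, and the work bound follows from Theorem 4. ■

**Corollary 9** *Let $F:[0,1]^d\to\mathbb R$ be submodular and 1-Lipschitz in the maximum norm, and let $0<\varepsilon\le1/4$. A point whose value is within $\varepsilon$ of the minimum can be found with $\varepsilon^{-1}(d\log\varepsilon^{-1})^{O(1)}$ evaluations of $F$.*

**Proof:** Assume $F(0)=0$. Take $m=\lceil1/\varepsilon\rceil$, $n=d(m+1)$ and $K=\lceil4(1+n^2)/\varepsilon\rceil$. For $x\in\{0,\dots,m\}^d$ put

$$a[x]=\lfloor KF(x/m)\rfloor-2\sum_{k<l}x_kx_l.$$

The Monge property need only be checked on adjacent $2\times2$ subarrays [Top78]. There, rounding loses less than 2 and the last term gains 2, so $a$ is Monge. Moreover, $|a[x]/K-F(x/m)|\le\varepsilon/4$, and every point of the cube is within $\varepsilon/2$ of the grid. Now apply Theorem 8. ■

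## 4 The unbalanced transportation problem

In this section the array may have any number of axes. It is given as a sum $a=\sum_ea_e$ of *terms*, each a Monge array on at most $d$ of the axes, with integer entries of absolute value at most $C$. Every axis occurs in some term, and $n$ now denotes the sum of the sizes of the terms. We may take $d\le n$. The problem of Section 1 is the case of one term.

The problem is feasible exactly when $\max_k\sum_is^-_{k,i}\le\min_k\sum_is^+_{k,i}$, and we assume this. The total amount shipped is at most $T=nC$.

The algorithm keeps an affine lower bound on the cost. In each round it approximates the remaining cost by a sparse network, and uses a minimum cost flow in that network to improve the bound.

### 4.1 Preliminaries and notations

We use the nodes $(k,i)$, $\top$ and $\bot$ of Section 2. For a transportation, let $h(p)$ be the total amount on the cells $x$ with $p\in S(x)$. Then $h(\bot)=0$ and

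$$\mu_{k,i}=h(k,i)-h(k,i+1).$$

Let $H$ be the polytope of all real vectors $h$ with $h(\bot)=0$ whose differences $\mu_{k,i}$ obey the bounds.

For $h\in H$ and $0\le\theta<h(\top)$, the set $\{p:h(p)>\theta\}$ equals $S(x)$ for some cell $x$. Give each cell an amount equal to the measure of the values $\theta$ that produce it. The resulting transportation $\gamma_h$ is the northwest corner solution for the loads of $h$. It uses at most $n$ cells, and it is integral if $h$ is. We represent it by $h$.

For a function $w$ on cells, write $\hat w(h)=\sum_xw(x)\gamma_h(x)$. If $w$ is separable, then $\hat w$ is linear in $h$, and $\sum_xw(x)\gamma(x)=\hat w(h)$ for every $\gamma$ with the same loads. Put

$$F(h)=\hat a(h)+\sum_{k,i}\psi_{k,i}(\mu_{k,i}).$$

**Lemma 10** *The optimal cost is $\mathrm{OPT}=\min_HF$, and it is attained at an integral $h$. In particular, $\mathrm{OPT}$ is an integer.*

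**Proof:** The first assertion follows from [BBPP95]; here is the argument. Given $h$, order the nodes by non-increasing $h$, consistently with the order along each axis. The chain of this list contains the support of $\gamma_h$. Apply Lemma 2 to the whole array and this chain. Any $\gamma$ with the same loads satisfies $\sum_xa[x]\gamma(x)\ge\hat v(h)=\hat a(h)$.

Now let $h$ be optimal. Restrict $H$ to the vectors that respect this order of the nodes and keep each load in the same interval between consecutive integers. On this polytope $F$ is affine. The polytope is defined by difference constraints with integer right-hand sides, so its vertices are integral. ■

### 4.2 Replacing an array by a network

Consider a set of arcs $p\to q$ with capacities $c$. Let $\mathrm{cut}(x)$ be the total capacity of the arcs leaving $S(x)$. Writing $t_+=\max\{t,0\}$, we have

$$\widehat{\mathrm{cut}}(h)=\sum c\,(h(p)-h(q))_+.$$

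Let $\Lambda\ge2$ be an integer, to be fixed in Section 4.3, and let $R=2^\Lambda$.

**Lemma 11** *Let $r$ be a Monge array of size $n'$ on at most $d$ axes. Suppose that its entries are nonnegative integers of $O(\Lambda)$ bits, and that it vanishes at its least and greatest cells. With $n'(d\Lambda\log2n')^{O(1)}$ work we can construct at most $d\Lambda n'$ arcs, avoiding $\top$ and $\bot$ and having integer capacities at most $R$, such that for all $x$*

$$\tfrac14\min\{r[x],R\}\ \le\ \mathrm{cut}(x)\ \le\ d^2\Lambda\,r[x].$$

**Proof:** Let $\varphi_{kl}$ be the projections of $r$, with $L$ the whole array. For each pair $k,l$ we construct arcs whose contribution to $\mathrm{cut}(x)$ lies between $\frac14\min\{\varphi_{kl}(x_k,x_l),R\}$ and $\Lambda\varphi_{kl}(x_k,x_l)$. The two bounds then follow from Lemma 5 with $\alpha=0$, and from $\varphi_{kl}(x_k,x_l)\le r[x]$. Theorem 8 supplies a $0$-minimizer, so Lemmas 6 and 7 give exact answers.

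**Case 1:** $k=l$. Compute all the values $\varphi_{kk}(i,i)$ by Lemma 6. They vanish for $i=0$ and $i=m_k$. For every other $i$, add the arc $(k,i)\to(k,i+1)$ with capacity $\min\{\varphi_{kk}(i,i),R\}$. It leaves $S(x)$ exactly when $x_k=i$.

**Case 2:** $k\ne l$. Write $\varphi=\varphi_{kl}$. The least and greatest cells show that $\varphi(0,j)=\varphi(i,m_l)=0$. For $i\le i'$ and $j\le j'$, take the meet and the join of cells attaining $\varphi(i,j')$ and $\varphi(i',j)$. They are feasible for $\varphi(i,j)$ and $\varphi(i',j')$, respectively. So $\varphi$ obeys the quadrangle inequality:

$$\varphi(i',j)-\varphi(i,j)\ \ge\ \varphi(i',j')-\varphi(i,j').\tag{1}$$

For each $t\in\{1,2,4,\dots,R/2\}$ we zigzag between two level curves of $\varphi$, as is done for dominance queries in range searching. Put $j_0=-1$, and for $u=1,2,\dots$ let

$$i_u=\min\{i:\varphi(i,j_{u-1}+1)\ge2t-1\},\qquad j_u=\max\{j:\varphi(i_u,j)\ge t\}.$$

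We stop when $i_u$ does not exist. Both sequences are strictly increasing, with $i_u\ge1$ and $j_u<m_l$. They can be read off in linear time from the maps of Lemma 7 for the thresholds $t-1$ and $2t-2$.

For each $u$, add the arc $(k,i_u)\to(l,j_u+1)$ with capacity $t$. There are at most $m_k$ such arcs. Fix $x$ and write $(i,j)=(x_k,x_l)$. Arc $u$ leaves $S(x)$ exactly when $i\ge i_u$ and $j\le j_u$.

*Upper bound.* The arcs of capacity $t$ that leave $S(x)$, if any, form a range $u_1\le u\le u_2$. We have $\varphi(i_{u_1},j_{u_1})\ge t$. For $u_1<u\le u_2$, inequality (1) gives

$$\varphi(i_u,j_{u_1})-\varphi(i_{u-1},j_{u_1})\ \ge\ \varphi(i_u,j_{u-1}+1)-\varphi(i_{u-1},j_{u-1}+1)\ \ge\ (2t-1)-(t-1)=t.$$

Hence $\varphi(i,j)\ge\varphi(i_{u_2},j_{u_1})\ge(u_2-u_1+1)t$. So each of the $\Lambda$ values of $t$ contributes at most $\varphi(i,j)$.

*Lower bound.* Suppose that $\varphi(i,j)\ge1$, and take the largest $t$ in our list with $2t-1\le\varphi(i,j)$. Then $t\ge\frac14\min\{\varphi(i,j),R\}$. Take the largest $u$ with $j_{u-1}<j$. Since $\varphi(i,j_{u-1}+1)\ge\varphi(i,j)\ge2t-1$, the index $i_u$ exists and is at most $i$. By the choice of $u$ we have $j\le j_u$. So an arc of capacity $t$ leaves $S(x)$. ■

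The penalties are easier. A *hinge* is a function $c\,(h(p)-h(q)-b)_+$. We view it as an arc $p\to q$ of capacity $c$ and cost $b$. The arcs of Lemma 11 are hinges of cost zero. For a load $\mu$, both $c(\mu-z)_+$ and $c(z-\mu)_+$ are hinges.

**Lemma 12** *Let $\rho$ be a convex function of a load $\mu\in[s^-,s^+]$. Suppose that it is integer at the integers, linear between them, and has minimum zero. With $O(\Lambda\log C)$ evaluations of $\rho$ we can construct at most $2\Lambda$ hinges, with integer breakpoints in $[s^-,s^+]$ and integer capacities at most $R$. Their sum $\tilde\rho$ satisfies $\tilde\rho\le2\rho$ on $[s^-,s^+]$, and $\tilde\rho\ge\frac12\min\{\rho,R\}$ at its integer points.*

**Proof:** Find an integer zero $z_0$ of $\rho$ by binary search. For each $t\in\{1,2,\dots,R/2\}$, find the least integer $z\ge z_0$ with $\rho(z+1)-\rho(z)\ge t$. If there is one, add the hinge $t(\mu-z)_+$. Proceed symmetrically to the left of $z_0$.

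On a unit interval where $\rho$ has absolute slope $s$, the absolute slope of $\tilde\rho$ is the sum of the listed values $t\le s$. This lies between $\frac12\min\{s,R\}$ and $2s$. Summing outward from $z_0$ proves both bounds. ■

The next lemma is flow duality in the form we need.

**Lemma 13** *Let $V$ be an affine function of $h$ and $G$ a sum of hinges, all with integer data. One minimum cost flow computation, on the hinges and $O(n)$ further arcs, yields an integral $h^*\in H$ and an integer $f\in[0,c]$ for every hinge such that, with $\Psi=V(h^*)+G(h^*)$,*

$$V(h)+\sum_{\text{hinges}}f\cdot\big(h(p)-h(q)-b\big)\ \ge\ \Psi\qquad\text{for all }h\in H.\tag{2}$$

**Proof:** Each bound defining $H$ has the form $h(p)-h(q)\le b$. For each, add an uncapacitated arc $p\to q$ of cost $b$. Write $V(h)=V_0+\sum_pV_ph(p)$, choosing $V_\bot$ so that $\sum_pV_p=0$.

Find a minimum cost flow $f$ with net inflow $V_p$ at every node $p$. A feasible flow exists because the uncapacitated arcs form a strongly connected graph. The cost is bounded below because $H\neq\emptyset$. By flow conservation, every $h$ satisfies

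$$V(h)+\sum_{\text{all arcs}}f\cdot\big(h(p)-h(q)-b\big)=V_0-\mathrm{cost}(f).$$

For $h\in H$ the uncapacitated arcs contribute at most zero. So the left side of (2) is at least $V_0-\mathrm{cost}(f)$.

Let $h^*$ be integral optimal prices with $h^*(\bot)=0$. That is, $h^*(p)-h^*(q)\le b$ on every unsaturated arc, and $h^*(p)-h^*(q)\ge b$ on every arc that carries flow. Then $h^*\in H$. At $h^*$ the uncapacitated arcs contribute zero and the hinges contribute $G(h^*)$. Hence $\Psi=V_0-\mathrm{cost}(f)$. ■

### 4.3 The algorithm

Set

$$\kappa=4d^2\Lambda,\qquad M=(d+2)\Lambda n,\qquad K=2\kappa TM,\qquad \Gamma_0=4KCnT,$$

where $\Lambda$ is the least integer $\ge2$ for which $R=2^\Lambda>\kappa(\Gamma_0+TM)$. The right side is polynomial in $\Lambda$, $n$ and $C$, so $\Lambda=O(\log nC)$. We multiply all costs by $K$ to absorb rounding errors.

For every term $e$ we keep an integer separable function $v_e$ of its axes, subject to the following condition.

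**Invariant:** The array $r_e=Ka_e-v_e$ is nonnegative and vanishes at its least and greatest cells.

Since $v_e$ is separable, $r_e$ is Monge.

For every index we keep an integer slope $\alpha_{k,i}$. Let $\tau_{k,i}$ be the minimum of $K\psi_{k,i}(\mu)-\alpha_{k,i}\mu$ over $[s^-_{k,i},s^+_{k,i}]$, found by binary search. Put $\rho_{k,i}(\mu)=K\psi_{k,i}(\mu)-\alpha_{k,i}\mu-\tau_{k,i}$. The function

$$V(h)=\sum_e\hat v_e(h)+\sum_{k,i}(\alpha_{k,i}\mu_{k,i}+\tau_{k,i})$$

is affine, and on $H$ we have

$$KF(h)=V(h)+\sum_e\hat r_e(h)+\sum_{k,i}\rho_{k,i}(\mu_{k,i}).\tag{3}$$

Hence $\Phi=\min_HV$ is a lower bound on $K\cdot\mathrm{OPT}$.

**Unbalanced-transportation algorithm:** Initially all slopes are zero, and $v_e$ is given by Lemma 2 for the array $Ka_e$ and any chain. Repeat the following round.

**Step 1:** Compute $\Phi$, using Lemma 13 with no hinges.

**Step 2:** Apply Lemma 11 to every $r_e$ and Lemma 12 to every $\rho_{k,i}$. This gives at most $M$ hinges. Divide each capacity by $d^2\Lambda$ and round down. Let $G$ be the sum of the resulting hinges.

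**Step 3:** Apply Lemma 13 to $V$ and $G$, obtaining $h^*$, $f$ and $\Psi$. If $\Psi-\Phi<TM$, return $h^*$.

**Step 4:** For each hinge $p\to q$ that came from the term $e$, add $f\cdot\big([p\in S(x)]-[q\in S(x)]\big)$ to $v_e(x)$, where the brackets denote indicators. For each hinge $c(\mu-z)_+$ that came from an index, add $f$ to the slope of that index. For each hinge $c(z-\mu)_+$, subtract $f$ from it.

### 4.4 Correctness

Let $\Gamma=K\cdot\mathrm{OPT}-\Phi$ be the current gap. Let $\mathrm{cut}_e$ be the cut function of the arcs of term $e$ after the rounding in Step 2.

**Lemma 14** *The invariant always holds, and the value of $\Phi$ after Step 4 is at least $\Psi$. In every round, $0\le G(h^*)\le\Psi-\Phi\le\Gamma\le\Gamma_0$.*

**Proof:** Initially the invariant holds by Lemma 2. If term $e$ has size $n_e$, then initially $r_e\le2KCn_e$. Also $\rho_{k,i}\le2KC$. By (3), $KF-V\le\Gamma_0$ on $H$, and so $\Gamma\le\Gamma_0$ at the start.

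Step 4 adds at most $\mathrm{cut}_e(x)\le r_e[x]$ to $v_e(x)$. It adds zero at the least and greatest cells of the term, because the arcs avoid $\top$ and $\bot$. So the invariant is preserved. For each arc of the term, $\hat v_e(h)$ grows by $f\cdot(h(p)-h(q))$.

Now consider an index. Add the expressions $f\cdot(h(p)-h(q)-b)$ of its hinges to $\alpha\mu+\tau$. On $[s^-,s^+]$ they total at most $2\rho/(d^2\Lambda)\le\rho$. The result is therefore an affine function of $\mu$ that lies below $K\psi$ and has the new slope. The new $\alpha\mu+\tau$ is the highest such function.

It follows that on $H$ the new $V$ is at least the left side of (2). So the new $\Phi$ is at least $\Psi$, and in particular $\Psi\le K\cdot\mathrm{OPT}$. This last inequality also holds in the final round, where Step 4 could have been performed. Finally, $\Psi=V(h^*)+G(h^*)\ge\Phi+G(h^*)$. Hence the gap never increases, and all the inequalities follow. ■

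**Lemma 15** *In every round, $KF(h^*)-\Phi\le\kappa(\Psi-\Phi+TM)$.*

**Proof:** Let term $e$ have $M_e$ arcs. By Lemma 11 and the rounding in Step 2,

$$\min\{r_e[x],R\}\ \le\ \kappa\big(\mathrm{cut}_e(x)+M_e\big).$$

A cell $x$ used by $\gamma_{h^*}$ carries at least one unit, since $h^*$ is integral. So $\mathrm{cut}_e(x)\le G(h^*)\le\Gamma_0$. The right side is then less than $R$, and the inequality holds with $r_e[x]$ itself on the left.

Next consider an index with $M'$ hinges, and let $G'\le\Gamma_0$ be their total value at $h^*$ after rounding. The load is within $C\le T$ of every breakpoint, so Lemma 12 gives $\min\{\rho(\mu),R\}\le\kappa(G'+TM')$. Again the right side is less than $R$, so it bounds $\rho(\mu)$.

Substitute these bounds in (3). The total amount is at most $T$, and so

$$KF(h^*)\ \le\ V(h^*)+\kappa\big(G(h^*)+TM\big).$$

Since $V(h^*)-\Phi\ge0$ and $\kappa\ge1$, the lemma follows. ■

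**Theorem 16** *Consider a feasible unbalanced transportation problem with convex penalties. Suppose that its cost array is a Monge array of dimension at most $d$, or a given sum of such arrays, of total size $n$. Suppose also that all data are integers of absolute value at most $C$. Then an integral transportation that is optimal among all real ones, represented by its vector $h$, can be found deterministically with $n(d\log nC)^{O(1)}$ work. In particular, it is found with $n(d\log nC)^{O(1)}$ probes and in $n^{1+o(1)}(d\log C)^{O(1)}$ time.*

**Proof:** If the algorithm stops, Lemma 15 gives

$$KF(h^*)\ <\ \Phi+2\kappa TM\ \le\ K(\mathrm{OPT}+1).$$

Both $F(h^*)$ and $\mathrm{OPT}$ are integers, so $\gamma_{h^*}$ is optimal.

In a round that does not stop, $\Gamma\ge\Psi-\Phi\ge TM\ge1$. By Lemma 15,

$$\Gamma\ \le\ KF(h^*)-\Phi\ \le\ 2\kappa(\Psi-\Phi).$$

By Lemma 14 the next gap is at most $(1-\frac1{2\kappa})\Gamma$. Hence there are $O(\kappa\log\Gamma_0)=O(d^2\Lambda^2)$ rounds.

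A round changes each value $v_e(x)$ and each slope by at most $MR$, so all these numbers have $O(\Lambda)$ bits. An entry of $r_e$ costs one probe and $O(d)$ operations. By Lemmas 11, 12 and 13, each round therefore takes $n(d\Lambda)^{O(1)}$ work. ■
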